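\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\x}{\mathbf x}
\newcommand{\Oh}{\mathcal O}
\newcommand{\per}{\mathrm{per}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\avg}{\operatorname*{avg}}

\title{A Sparse Fast Fourier Algorithm for Non-negative Vectors with an Optimal Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many Fourier samples are needed for the stable recovery of a vector $\x\in\R^N_+$ that is concentrated on an interval of unknown position and unknown length $m$. The sparse FFT of Plonka and Wannenwetsch uses $\Oh(m\log(N/m))$ samples. For every fixed $\varepsilon>0$, we give a deterministic algorithm that uses $(\frac12+\varepsilon)m+\Oh(\log N)$ samples and $\Oh(m\log m+\log^2N)$ operations. It reads frequencies in a fixed order and stops when the data prove that little mass lies outside an interval. Its error bound holds for all non-negative vectors and all bounded perturbations of the data. The constant $\frac12$ and the order $\log N$ are optimal. We also consider recovery within a factor $C$ of the best $\ell_1$ approximation on one interval. With fixed frequencies, the number of samples has order $m+\log N$ for $C>2$ and order $m\log(N/m)$ for $1<C<2$. With adaptive frequencies, it has order $m+\log N$ for all $C>1$.
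\end{abstract}

\section{Introduction}

A vector of length $N$ with suitable structure can be computed from a small part of its discrete Fourier transform. For approximately $k$-sparse vectors, randomized algorithms need about $k\log N$ samples, see e.g.\ \cite{HIKP,Kap,CL} and, for non-negative vectors, \cite{LLML}. The deterministic algorithms in \cite{LN} have a cost that is quadratic in $k$. For block structures, the deterministic method in \cite{BZI} uses a number of samples equal to the block length times logarithmic factors.

Suppose now that the vector vanishes outside one interval of length $m$. If $m$ is known, fewer than $4m$ exact samples suffice, and a variant for noisy data adds one sample per dyadic level \cite{PW15}. There the support assumption is taken on trust. Plonka and Wannenwetsch \cite{PW16} observed that for a non-negative vector no assumption is needed, since a short support can be recognized from the data. Their algorithm uses $\Oh(m\log(N/m))$ samples and $\Oh(m\log m\log(N/m))$ operations, and its stability is studied by experiments. The approach is carried over to the cosine transform in \cite{BP}.

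This raises a question. \emph{Is the factor $\log(N/m)$ the price of recognizing a short support in a stable way?} Stability is the essential point here. The lowest $m+1$ frequencies already determine such a vector among all non-negative vectors, but this super-resolution problem is badly conditioned, see \cite{MC}.

The closest known result suggests that the factor is needed, at least for fixed frequencies. For complex vectors with one dominant block, Cevher, Kapralov, Scarlett and Zandieh \cite{CKSZ} show that non-adaptive recovery with an $\ell_2/\ell_2$ bound requires $\Omega(m\log(N/m))$ samples. Their adaptive algorithm uses $\Oh((m+\log N)\log\mathrm{SNR})$ samples, up to iterated logarithms. It is randomized and is given $m$.

In this paper we show that non-negativity removes the factor. Our algorithm is deterministic, is not given $m$, and adapts only its stopping time. It reads $(\frac12+\varepsilon)m+\Oh(\log N)$ samples at every signal-to-noise ratio, whereas $m/2$ samples are needed even if the support is known. In the Euclidean norm, noise in the data is amplified by a constant that is independent of $m$ and $N$. Unlike \cite{CKSZ}, we measure the part of the vector outside the interval in the $\ell_1$ norm.

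The main tool is a non-negative trigonometric polynomial with $\Oh(m+\log N)$ frequencies and a bounded sum of absolute coefficients. It vanishes exactly on a given interval and is close to $1$ outside a slightly larger one. Hence it measures the mass outside the interval, however large the entries inside may be.

We collect the notations first. Section 2 develops the algorithm and proves its error and complexity bounds. Section 3 contains the matching lower bounds and shows that adaptivity becomes necessary when the approximation factor drops below $2$.

\subsection{Notations}

Let $N=2^J$, $J\ge1$, $\omega_N:=e^{-2\pi i/N}$, and $\widehat x_k:=\sum_{t\in\Z_N}x_t\omega_N^{kt}$. Intervals $[\mu,\mu+m)$ and distances in $\Z_N$ are cyclic, and $|\theta|_{\mathbb T}$ is the distance from $\theta\in\R$ to $\Z$. We write $\x(A):=\sum_{t\in A}x_t$, $X:=\|\x\|_1$, and
\[
\sigma_m(\x):=\min\Big\{\sum_{t\notin I}|x_t| : I \text{ is an interval of length } m\Big\}.
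\]
The \emph{support length at tolerance} $\tau\ge0$ is the least $m\ge1$ with $\sigma_m(\x)\le\tau$. For $\tau=0$ this is the support length of \cite{PW16}. For example, $(9,7,0,0,1,0,0,5)$ has support length $6$ at tolerance $0$ and support length $3$ at tolerance $1$.

The data are numbers $\widehat y_k$ with $|\widehat y_k-\widehat x_k|\le\delta$. As $\x$ is real, we read only one sample for each pair $\pm k$ and assume $\widehat y_{-k}=\overline{\widehat y_k}$.

The \emph{spectrum} of $f(t)=\sum_{k\in\Z_N}c_k\omega_N^{kt}$ is $\{k:c_k\ne0\}$. We put
\[
\|f\|_A:=\sum_k|c_k|,\qquad
\langle f,\x\rangle:=\sum_tf(t)x_t=\sum_kc_k\widehat x_k,\qquad
[f]:=\sum_kc_k\widehat y_k .
\]
Thus $[f]$ is computed from the samples in the spectrum of $f$. It is real for real $f$, and
\begin{equation}\label{noise}
|[f]-\langle f,\x\rangle|\le\delta\|f\|_A .
\end{equation}
For $M\mid N$, the $M$-periodization of $h$ is $h^{\per}(t):=\sum_{l=0}^{N/M-1}h(t+lM)$. Its Fourier transform of length $M$ is $(\widehat h_{\kappa N/M})_{\kappa=0}^{M-1}$, see \cite[Lemma 2.1]{PW15}. We identify $M$-periodic functions with functions on $\Z_M$, which does not change $\|\cdot\|_A$. On $\Z_M$ we have
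\begin{equation}\label{wiener}
\|fg\|_A\le\|f\|_A\|g\|_A,\qquad \|f\|_A\le\|f\|_2,\qquad \|f*g\|_A\le\|f\|_2\|g\|_2,
\end{equation}
where the last two bounds follow from the Cauchy--Schwarz inequality and Parseval's identity.

We recall a result of Sherstov \cite[Section 3.3]{Sh}, which refines a construction in \cite{AIKPS}.

\begin{lemma}\label{bias}
Fix $\beta>0$. For every $Q\ge2$ one can compute, deterministically and in time polynomial in $\log Q$, a non-empty multiset $A\subset\{0,\dots,Q-1\}$ of size $\Oh(\log Q)$ such that
\[
\Big|\avg_{a\in A}\omega_Q^{as}\Big|\le\beta\qquad\text{for all } s\not\equiv0 \pmod Q .
\]
\end{lemma}

These multisets do not depend on the data, and we regard them as precomputed. We count exact arithmetical operations and comparisons, with roots of unity available at unit cost. Implied constants may depend on fixed accuracy parameters, but never on $N$, $m$, $\x$, $\tau$ or $\delta$.

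\section{Sparse FFT algorithm with a support test}

The algorithm examines intervals $W$ of growing length. For each length it tries a bounded number of positions and tests whether $\x(W^c)$ is small. When the test succeeds, it recovers $\x$ on $W$ by interpolation. We derive the ingredients in four steps. The parameters $r,\alpha,\eta,\gamma$ will be fixed afterwards in terms of $\varepsilon$.

\bigskip\noindent
\textbf{(1) Window functions with few frequencies.}
Consider the normalized Fej\'er kernel
\[
\varphi_Q(\theta):=\Big|\frac1Q\sum_{k=0}^{Q-1}e^{2\pi ik\theta}\Big|^2
=\sum_{|l|<Q}\frac{Q-|l|}{Q^2}e^{2\pi il\theta}\le\frac1{(2Q|\theta|_{\mathbb T})^2}.
\]
For $Q\mid N$ and $s\in\Z_Q$ let $\phi_s(t):=\varphi_Q(t/N-s/Q)$. Summation over $s$ gives
\begin{equation}\label{coarse}
\sum_{s\in\Z_Q}\phi_s(t)\,\omega_Q^{ks}=\Big(1-\frac kQ\Big)\omega_N^{kt}+\frac kQ\,\omega_N^{(k-Q)t},\qquad 0\le k<Q .
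\end{equation}
In particular $\sum_s\phi_s=1$. The decay of $\varphi_Q$ yields, for $R\ge1$,
\begin{equation}\label{decay}
\sum_{s:\ \dist(t,sN/Q)\ge RN/Q}\phi_s(t)\le\frac12\sum_{j\ge0}(R+j)^{-2}\le\frac1R .
\end{equation}

\begin{lemma}\label{window}
Fix $r\ge1$ and $0<\alpha<1$. For each power of two $q\le N$ there is a set $\Omega_q$ of $\Oh(\log(2N/q))$ frequencies with the following property. For every interval $U$ of length at most $rq$ there is a function $g:\Z_N\to[0,1]$ with spectrum in $\Omega_q$ and $\|g\|_A=\Oh(1)$ such that
\[
g\ge1-\alpha\ \text{ on } U,\qquad g(t)\le\alpha\ \text{ if }\dist(t,U)>q .
\]
Its coefficients can be computed in $\Oh(\log N)$ operations.
\end{lemma}

\begin{proof}
Fix a power of two $R\ge4/\alpha$ and put $Q:=\min\{N,RN/q\}$. The set $\Gamma:=\{s:\dist(sN/Q,U)\le q/2\}$ has at most $(r+2)R$ elements. The function $G:=\sum_{s\in\Gamma}\phi_s$ takes values in $[0,1]$. It is at least $1-\alpha/2$ on $U$ and at most $\alpha/2$ at distance greater than $q$ from $U$. This follows from (\ref{decay}) if $Q=RN/q$, while for $Q=N$ the function $G$ is the indicator of $\Gamma$.

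Take $A$ from Lemma \ref{bias} with $\beta=\alpha/(4(r+2)R)$, and put
\[
\widetilde\phi_s:=\operatorname{Re}\,\avg_{a\in A}\,\omega_Q^{-as}\sum_{s'\in\Z_Q}\phi_{s'}\,\omega_Q^{as'} .
\]
Then $|\widetilde\phi_s-\phi_s|\le\beta\sum_{s'\ne s}\phi_{s'}\le\beta$. By (\ref{coarse}), we have $\|\widetilde\phi_s\|_A\le1$, and only the frequencies $\pm a$ and $\pm(a-Q)$ with $a\in A$ occur. The sum $\widetilde G:=\sum_{s\in\Gamma}\widetilde\phi_s$ differs from $G$ by at most $\alpha/4$. Hence $g:=(\widetilde G+\alpha/4)/(1+\alpha/2)$ has the required properties.
\end{proof}

\noindent
\textbf{(2) Interpolation on an interval.}
We use multi-coset sampling, cf.\ \cite{FB}, arranged so that all earlier samples are reused. Fix a power of two $r\ge32$. A \emph{stage} is a pair $(q,n)$, where $q$ is a power of two with $M:=rq\le N$, and $n$ is even with $r/2<n\le r$. Let $\mathcal R_n\subset\Z_r$ consist of all even residues and of the odd residues $\zeta$ with $|\zeta|<n-r/2$. Then $|\mathcal R_n|=n$, and
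\[
S_{q,n}:=\{\kappa N/M:\ \kappa\in\Z_M,\ \kappa\bmod r\in\mathcal R_n\}
\]
is a symmetric set of $nq$ frequencies. These sets increase when the stages are ordered lexicographically, since $S_{q,r}$ is the part of $S_{2q,n}$ with even $\kappa$.

The functions with spectrum in $S_{q,n}$ are exactly the sums $f(t)=\sum_{\zeta\in\mathcal R_n}\omega_M^{\zeta t}h_\zeta(t)$ with $q$-periodic $h_\zeta$. On a coset of $q\Z$ they have the form
\[
f(t+bq)=\sum_{\zeta\in\mathcal R_n}\omega_r^{\zeta b}\cdot\omega_M^{\zeta t}h_\zeta(t).
\]
An interval $W$ of length $nq$ meets each coset in $n$ consecutive values of $b$, and the corresponding Vandermonde matrix is invertible. Therefore each function $h$ on $W$ has a unique extension $E_Wh$ with spectrum in $S_{q,n}$. By symmetry and uniqueness, it is real if $h$ is real. On each coset, the extension is given by an $r\times n$ matrix that depends only on $r$ and $n$. Thus, for some $\Lambda=\Lambda(r)\ge1$,
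\begin{equation}\label{ext}
\|E_Wh\|_\infty\le\Lambda\|h\|_\infty,\qquad \|E_Wh\|_{\ell_2(\Z_M)}\le\Lambda\|h\|_2 .
\end{equation}
For $n=r$ the extension is just the periodic one, and (\ref{ext}) holds with $1$ in place of $\Lambda$.

Define $\x'$ by $x'_t:=[E_W1_{\{t\}}]$ for $t\in W$ and $x'_t:=0$ otherwise. This is the vector supported in $W$ whose Fourier transform equals the data on $S_{q,n}$. It is computed by $n$ inverse FFTs of length $q$ and $q$ linear systems of size $n$, that is, in $\Oh(M\log M)$ operations. For $h$ supported in $W$ we have
\[
\langle h,\x'-\x\rangle=\sum_{t\notin W}(E_Wh)(t)\,x_t+\big([E_Wh]-\langle E_Wh,\x\rangle\big).
\]
By (\ref{noise}), (\ref{wiener}) and (\ref{ext}), the two terms are bounded by $\Lambda\|h\|_\infty\x(W^c)$ and $\Lambda\delta\|h\|_2$. By duality, the error on $W$ is the sum of a vector of $\ell_1$ norm at most $\Lambda\x(W^c)$ and a vector of $\ell_2$ norm at most $\Lambda\delta$. Hence
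\begin{equation}\label{err}
\|\x-\x'\|_p\le(1+\Lambda)\,\x(W^c)+\Lambda M^{1/p-1/2}\delta,\qquad p=1,2 .
\end{equation}

\medskip\noindent
\textbf{(3) The support test.}
We next bound $\x(W^c)$ from the data. The function $1-g$ from Lemma \ref{window} is not sufficient for this purpose. It is only small on $U$, and the entries of $\x$ on $U$ may be arbitrarily large. We therefore subtract an interpolant of these small values. The interpolant is small everywhere and needs only frequencies that are read anyway.

For $W=[\mu,\mu+nq)$ we call $W^\circ:=[\mu+2q,\mu+(n-3)q)$ the \emph{core} of $W$.

\begin{lemma}\label{test}
Fix $0<\eta<1$ and take $\Omega_q$ from Lemma \ref{window} with $\alpha:=\eta/(1+\Lambda)$. For every stage $(q,n)$ and every interval $W$ of length $nq<N$ there is a function $f_W$ with spectrum in $S_{q,n}\cup\Omega_q$ such that
\[
0\le f_W\le1+\eta,\qquad f_W=0\ \text{ on } W^\circ,\qquad f_W\ge1-\eta\ \text{ on } W^c,\qquad \|f_W\|_A\le D_1,
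\]
where $D_1$ depends only on $r$ and $\eta$. The number $[f_W]$ can be computed in $\Oh(M\log M+J\log^2J)$ operations.
\end{lemma}

\begin{proof}
Put $U:=[\mu+q,\mu+(n-2)q)$ and $W^-:=[\mu,\mu+(n-1)q)$. Let $g$ be the window function of $U$, and let $P:=1-g$. Then $0\le P\le1$, with $P\le\alpha$ on $U$ and $P\ge1-\alpha$ outside $W^-$. The trapezoid
\[
V:=q^{-1}\,1_{[\mu+q,\,\mu+(n-3)q)}*1_{[0,q)}
\]
takes values in $[0,1]$, equals $1$ on $W^\circ$, and vanishes outside $U$. Thus $h:=PV$ satisfies $0\le h\le\alpha$. Define
\[
H:=\frac1q\sum_{j=0}^{q-1}E_{W-j}\,h,\qquad f_W:=P-H .
\]
Each interval $W-j$ contains $W^-$. On $W^-$ we therefore have $f_W=P(1-V)$, which lies in $[0,1]$ and vanishes on $W^\circ$. Outside $W^-$, the bound $|H|\le\Lambda\alpha$ gives $|f_W-1|\le\eta$.

The average over $j$ serves to bound $\|H\|_A$. Each function $\omega_N^{kt}V(t)$ is $q^{-1}$ times the convolution of two modulated indicators of intervals of lengths at most $M$ and $q$. Periodization modulo $M$ commutes with convolution and preserves the $\ell_2$ norms of these two factors. Expanding $P$ and applying (\ref{wiener}) term by term, we get
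\[
\|h^{\per}\|_A\le\sqrt r\,\|P\|_A .
\]
Since $E_W$ acts on each coset of $q\Z$ separately, there are $M$-periodic functions $\lambda_b$ with $|\lambda_b|\le\Lambda$ such that $(E_Wu)(t)=\sum_{b=0}^{r-1}\lambda_b(t)\,u^{\per}(t+bq)$ for all $u$ supported in $W$. For $W-j$, the same formula holds with $\lambda_b(t+j)$. Consequently,
\begin{equation}\label{H}
H(t)=\sum_{b=0}^{r-1}\bar\lambda_b(t)\,h^{\per}(t+bq),\qquad \bar\lambda_b(t):=\frac1q\sum_{j=0}^{q-1}\lambda_b(t+j).
\end{equation}
As $\bar\lambda_b$ is a convolution, (\ref{wiener}) gives $\|\bar\lambda_b\|_A\le q^{-1/2}\Lambda\sqrt M=\Lambda\sqrt r$. Hence $\|f_W\|_A\le(1+r^2\Lambda)\|P\|_A=\Oh(1)$.

Finally, write $P(t)=\sum_kc_k\omega_N^{kt}$, a sum of $\Oh(J)$ terms. The values of $P$ on $W$ are the first $nq$ Taylor coefficients of the rational function $\sum_kc_k\omega_N^{k\mu}/(1-\omega_N^kT)$. Adding the fractions along a binary tree and performing one power series division costs $\Oh(J\log^2J+M\log M)$ operations, see \cite[Chapters 9 and 10]{GG}. We then obtain $H$ from (\ref{H}) by running sums, and its coefficients by an FFT.
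\end{proof}

For $\x\in\R^N_+$, the lemma gives
\begin{equation}\label{sandwich}
(1-\eta)\,\x(W^c)\le\langle f_W,\x\rangle\le(1+\eta)\,\x((W^\circ)^c).
\end{equation}

\medskip\noindent
\textbf{(4) Location of the interval.}
We use the familiar phase unwrapping along the frequencies $2^j$, see e.g.\ \cite[Section 3]{LN}. Each phase is found by a majority decision, so that almost half of the mass may lie elsewhere.

\begin{lemma}\label{locate}
Fix $0<\gamma\le1/2$. From $\Oh(\log N)$ fixed samples and in $\Oh(\log N)$ operations, one can compute lists $\mathcal L_{q,n}$ for all stages, each consisting of $\Oh(1)$ intervals of length $nq$, with the following property. If $\x\in\R^N_+$ and an interval $I$ satisfy
\[
|I|\le(n-6)q,\qquad \x(I)\ge(\tfrac12+\gamma)X,\qquad X>D_2\delta,
\]
then $I\subset W^\circ$ for some $W\in\mathcal L_{q,n}$. Here $D_2$ depends only on $\gamma$.
\end{lemma}

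\begin{proof}
Fix a $1$-periodic trigonometric polynomial $\chi$ with values in $[0,1]$ such that $\chi(\theta)\ge1-\gamma/2$ for $|\theta|_{\mathbb T}\le1/16$ and $\chi(\theta)\le\gamma/2$ for $|\theta|_{\mathbb T}\ge3/32$. Put $D_2:=2\|\chi\|_A/\gamma$ and $\chi_{j,\theta}(t):=\chi(2^jt/N-\theta)$. For $0\le j<J$, let $\theta_j$ maximize $[\chi_{j,\theta}]$ over $\theta\in\{0,\frac1{32},\dots,\frac{31}{32}\}$.

Suppose that $2^j|I|\le N/32$. Then the points $2^jt/N$, $t\in I$, lie in an arc of length $1/32$. Some grid point $\theta$ is within $1/16$ of all of them, and for this point
\[
\langle\chi_{j,\theta},\x\rangle\ge(1-\gamma/2)(1/2+\gamma)X\ge(1+\gamma)X/2 .
\]
If instead $\theta$ has distance greater than $1/8$ from one of them, it has distance greater than $3/32$ from all of them, and $\langle\chi_{j,\theta},\x\rangle\le(1-\gamma)X/2$. By (\ref{noise}) and $X>D_2\delta$, we conclude that $|2^jt/N-\theta_j|_{\mathbb T}\le1/8$ for all $t\in I$.

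Let $\xi_0:=\theta_0$, and let $\xi_j$ be a solution of $2^j\xi\equiv\theta_j\pmod1$ closest to $\xi_{j-1}$. By induction, $|t/N-\xi_j|_{\mathbb T}\le2^{-j-3}$ for $t\in I$ as long as $2^j|I|\le N/32$. Indeed, one solution is within $2^{-j-3}$ of $t/N$, hence within $3\cdot2^{-j-3}$ of $\xi_{j-1}$, and the solutions are spaced $2^{-j}$ apart.

Since $|I|\le(n-6)q$, the interval $I$ lies in the core of some $[\mu,\mu+nq)$ with $q\mid\mu$. If $M>N/32$, we list all intervals of this form. Otherwise we take $2^j=N/(32M)$. Then all points of $I$ are within $4M$ of $N\xi_j$, and it suffices to list those intervals for which $\mu$ is within $5M$ of $N\xi_j$.
\end{proof}

We can now state the algorithm. For $0<\varepsilon\le1$, let $r$ be the least power of two with $r\ge64/\varepsilon$, and put $\eta:=\varepsilon/8$ and $\gamma:=\varepsilon/6$. Let $q_0$ be the least power of two with $q_0\ge J$.

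\begin{algorithm}[Sparse FFT with support test]\label{alg}\ \\
\textbf{Input:} access to $(\widehat y_k)$, tolerance $\tau\ge0$, noise bound $\delta\ge0$.
\begin{enumerate}
\item If $rq_0\ge N$, return the inverse FFT of the data.
\item If $\widehat y_0\le(2+\varepsilon)\tau+(D_2+1)\delta$, return $\x'=\mathbf 0$.
\item Compute the lists of Lemma \ref{locate}.
\item Run through the stages $(q,n)$ with $q\ge q_0$ in lexicographic order.
\begin{itemize}
\item Read the new samples in $S_{q,n}\cup\Omega_q$.
\item If $nq=N$, leave the loop with $W:=\Z_N$.
\item Otherwise, if some $W\in\mathcal L_{q,n}$ has $[f_W]\le(1+\eta)\tau+D_1\delta$, leave the loop with this $W$.
\end{itemize}
\item \emph{Variant A:} Compute $\x'$ by interpolation on $W$.\\
\emph{Variant B:} Enlarge $W$ to an interval of length $M=rq$, read the rest of $S_{q,r}$, and compute $\x'$ by interpolation at the stage $(q,r)$.
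\end{enumerate}
\textbf{Output:} $\x'$, given by $W$ and its entries on $W$.
\end{algorithm}

\begin{theorem}\label{main}
Let $\x\in\R^N_+$ be arbitrary, and let $m$ be its support length at tolerance $\tau$. Variant A reads at most
\[
(\tfrac12+\varepsilon)\,m+\Oh(\log N)
\]
samples, and its output satisfies
\begin{equation}\label{mainerr}
\|\x-\x'\|_p\le D\tau+D(m+\log N)^{1/p-1/2}\delta,\qquad p=1,2,
\end{equation}
where $D$ depends only on $\varepsilon$. Variant B reads at most $(1+\varepsilon)m+\Oh(\log N)$ samples and satisfies (\ref{mainerr}) with $(2+\varepsilon)\tau$ in place of $D\tau$. Both variants need $\Oh(m\log m+\log^2N)$ operations.
\end{theorem}

\begin{proof}
If step 1 applies, then $N=\Oh(\log N)$ and $\|\x-\x'\|_2\le\delta$. If step 2 applies, the error is at most $X\le(2+\varepsilon)\tau+(D_2+2)\delta$. The assertions hold in both cases.

Otherwise $X>(2+\varepsilon)\tau+D_2\delta$. An interval $I$ of length $m$ with $\x(I^c)\le\tau$ then satisfies $\x(I)\ge(\frac12+\gamma)X$. By Lemma \ref{locate}, (\ref{sandwich}) and (\ref{noise}), the loop ends at the latest at the first stage with $(n-6)q\ge m$.

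Let $(q,n)$ be the final stage. If it is the first stage, then $nq=\Oh(J)$. If not, its predecessor $(q,n-2)$ or $(q/2,r)$ has failed, and in both cases $(n-8)q<m$. Since $n>r/2$, this gives
\[
nq\le\frac m{1-16/r}\le\Big(1+\frac\varepsilon3\Big)m .
\]
In particular, $M=\Oh(m+J)$ and $q\le\max\{m,q_0\}$.

\emph{Error.} By (\ref{sandwich}) and (\ref{noise}), the final interval satisfies
\[
\x(W^c)\le\frac{(1+\eta)\tau+2D_1\delta}{1-\eta}.
\]
Now (\ref{err}) gives (\ref{mainerr}). In Variant B we may use (\ref{err}) with $\Lambda=1$, and $2(1+\eta)/(1-\eta)\le2+\varepsilon$.

\emph{Samples.} The sets $S_{q,n}$ are nested and symmetric. They cost at most $nq/2+1$ samples in Variant A and at most $M/2+1\le nq+1$ samples in Variant B. Step 3 and the sets $\Omega_{q_0},\Omega_{2q_0},\dots,\Omega_q$ cost $\Oh(J(1+\log(q/q_0)))$ samples. Since $\log u=o(u)$ and $J\le q_0$, this is at most $\varepsilon q/2+\Oh(J)\le\varepsilon m/2+\Oh(J)$.

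\emph{Operations.} For each value of $q$ there are $\Oh(1)$ tests. The terms $M\log M$ in Lemma \ref{test} add up to $\Oh((m+J)\log(m+J))$, and the other terms add up to $\Oh(J\log^2J\,\log(2m))$. Distinguishing the cases $m\le J^2$ and $m>J^2$, we see that both sums are $\Oh(m\log m+J^2)$.
\end{proof}

\begin{remark}
1. For $\tau=\delta=0$, every non-negative vector is recovered exactly. For $\tau=0$ the Euclidean error is $\Oh(\delta)$, and the inverse FFT of all $N$ samples has worst-case error $\delta$.

2. The test also gives a sublinear check of a result computed by any other method. Given a proposed vector with support length $m$, choose $W$ of length $\Oh(m)$ whose core contains this support. With $\Oh(m+\log N)$ samples, (\ref{sandwich}) bounds the mass that was missed outside $W$, and (\ref{err}) allows a comparison on $W$.

3. The results are asymptotic. We have not optimized the dependence on $\varepsilon$, analyzed rounding errors, or tested an implementation. The operation count improves on that of \cite{PW16} when $m\log m/\log N$ and $N/m$ are large.
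\end{remark}

\section{Optimality results}

We now assume that the data are exact and that $m$ is known. A deterministic algorithm \emph{achieves the factor} $C$ if
\[
\|\x-\x'\|_1\le C\,\sigma_m(\x)\qquad\text{for all }\x\in\R^N_+ .
\]
Let $\nu_{\rm fix}(C)$ be the least number of samples for this task if the frequencies are fixed in advance. Let $\nu_{\rm ad}(C)$ be the least worst-case number if each frequency may depend on the earlier samples.

\begin{theorem}\label{class}
For fixed $C>1$, uniformly in $1\le m\le N/2$,
\[
\nu_{\rm ad}(C)=\Theta(m+\log N),\qquad
\nu_{\rm fix}(C)=\begin{cases}\Theta(m+\log N)&\text{if } C>2,\\ \Theta(m\log(N/m))&\text{if } C<2 .\end{cases}
\]
The two bounds $\Oh(m+\log N)$ are attained with $\Oh(m\log m+\log^2N)$ operations.
\end{theorem}

The proof occupies the rest of this section. For the upper bounds we use the single stage with $n=r=32$, where $q$ is the least power of two with $q\ge m$. Thus $M=\Oh(m)$. We may assume that $N/M$ exceeds any given constant, since otherwise all samples can be read. Let $I$ be an interval that attains $\sigma_m(\x)$. It suffices to provide
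\begin{itemize}
\item[(i)] a list of intervals of length $M$, one of which has $I$ in its core if $X>C\sigma_m(\x)$;
\item[(ii)] a procedure that, given an interval $W$ of length $M$, recovers $\x$ with $\ell_1$ error at most $C'\x(W^c)$, for a constant $C'<C$.
\end{itemize}
Indeed, choose $\eta$ with $C'(1+\eta)/(1-\eta)\le C$, and take the listed $W$ for which $\rho:=\langle f_W,\x\rangle/(1-\eta)$ is least. Apply (ii) if $C'\rho<X=\widehat x_0$. Return $\mathbf0$ otherwise, or if the list is empty. By (\ref{sandwich}), the error is at most $\min\{X,C'\rho\}\le C\sigma_m(\x)$.

\bigskip\noindent
\textbf{(1) Fixed frequencies.}
For $C>2$, Lemma \ref{locate} with $\gamma=\frac12-\frac1C$ provides (i), and (\ref{err}) provides (ii) with $C'=2$.

For arbitrary $C>1$, we list all intervals of length $M$. Given $W$, take $g$ from Lemma \ref{window} with $U=W$ and with $\alpha$ so small that $C':=1/(1-\alpha)<C$. Put $x'_t:=(g\x)^{\per}(t)/g(t)$ for $t\in W$, where the period is $2M$. The other points congruent to $t$ have distance greater than $q$ from $W$, so the error on $W$ is at most $\frac\alpha{1-\alpha}\x(W^c)$. This gives (ii). The frequencies used lie in the fixed set $\Omega_q+\frac N{2M}\Z$, which has $\Oh(m\log(N/m))$ elements.

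\bigskip\noindent
\textbf{(2) Adaptive frequencies.}
Both (i) and (ii) rest on a small family of dilated Fej\'er kernels.

\begin{lemma}\label{hash}
Fix a power of two $B\ge8$. For each power of two $Q\ge2$ there is a non-empty multiset $A_Q\subset\{0,\dots,Q-1\}$ of size $\Oh(\log Q)$ such that
\[
\avg_{a\in A_Q}\varphi_B(al/Q)\le5/B\qquad\text{for all } l\not\equiv0\pmod Q .
\]
\end{lemma}

\begin{proof}
Take $A$ from Lemma \ref{bias} with $\beta=1/B$, and let $A_Q$ consist of its odd elements. The function $\psi(a):=(1-(-1)^a)\varphi_B(al/Q)$ on $\Z_Q$ satisfies $\|\psi\|_A\le2$. Its means over $A$ and over $\Z_Q$ therefore differ by at most $2/B$.

If the order of $l$ in $\Z_Q$ is at most $B$, then for odd $a$ the number $al/Q$ is a non-integer multiple of $1/B$, and so $\psi=0$. Otherwise $\varphi_B(al/Q)$ has mean $1/B$ over $\Z_Q$. In both cases $\avg_A\psi\le4/B$. It remains to divide by $\avg_A(1-(-1)^a)\ge1-1/B$.
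\end{proof}

\emph{The list.} Let $X>C\sigma_m(\x)$ and $Q:=N/M$. Consider the coarse vector $z_s:=\langle\phi_s,\x\rangle$, $s\in\Z_Q$. Such a reduction is discussed in \cite[Section 2]{CKSZ}, where it is noted that it fails for general vectors because of cancellation. Here $\mathbf z\ge0$ and $\|\mathbf z\|_1=X$. By (\ref{coarse}), each Fourier value of $\mathbf z$ costs two samples.

We have $\x(I)\ge(1-1/C)X$, and at most five points $sM$ have distance less than $2M$ from $I$. By (\ref{decay}) with $R=2$, one of them, say $s^*M$, satisfies
\[
z_{s^*}\ge\vartheta X,\qquad \vartheta:=(1-1/C)/10 .
\]
We follow $s^*$ through the periodizations of $\mathbf z$, as in \cite{PW16}, and discard candidates by upper estimates, as in the Count-Min method \cite{CM}. Starting with $L_0=\{0\}$, we construct sets $L_j\subset\Z_{2^j}$ of size at most $2/\vartheta$ that contain $s^*\bmod2^j$.

Let $L'\subset\Z_{2^j}$ consist of the at most $4/\vartheta$ lifts of the elements of $L_{j-1}$. Fix a power of two $B\ge5(4/\vartheta)^2$. By Lemma \ref{hash}, a search through $A_{2^j}$ finds $a$ with
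\[
\sum_{s,s'\in L',\ s\ne s'}\varphi_B(a(s-s')/2^j)\le1 .
\]
The number $\varphi_B(\theta-\theta')$ is the squared modulus of the inner product of the unit vectors $B^{-1/2}(e^{2\pi ib\theta})_{b=0}^{B-1}$ and $B^{-1/2}(e^{2\pi ib\theta'})_{b=0}^{B-1}$. The Gram matrix of these vectors for $\theta=as/2^j$, $s\in L'$, thus has norm at most $2$. It follows that $\sum_{s\in L'}\varphi_B(a(t-s)/2^j)\le2$ for all $t$. Hence the non-negative numbers
\[
w_s:=\sum_{t\in\Z_Q}\varphi_B(a(t-s)/2^j)\,z_t,\qquad s\in L',
\]
have sum at most $2X$. Moreover, $w_s\ge z_{s^*}$ for $s\equiv s^*\pmod{2^j}$. So we can take $L_j:=\{s\in L':w_s\ge\vartheta X\}$.

Each level costs $\Oh(1)$ samples and $\Oh(J)$ operations. At the level $2^j=Q$, we list the intervals $[\mu,\mu+M)$ with $q\mid\mu$ and $\dist(\mu,sM)\le3M$ for some $s\in L_j$. This gives (i) with $\Oh(1)$ intervals.

\medskip
\emph{The recovery procedure.} We need a filter that suppresses the part of $\x$ that periodization would move onto $W$. Applying all $\Oh(\log N)$ candidate filters would be too expensive. By non-negativity, however, a good one can be selected with $\Oh(1)$ new samples per candidate.

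Let $W=[\mu,\mu+M)$ and $U:=[\mu-M,\mu+2M)$. Fix $0<\alpha\le1/2$ with $C':=1+16\alpha<C$, and fix powers of two $B\ge5/\alpha$ and $R\ge4\pi B/\alpha$. All periodizations below have period $M':=RM$, and now $Q:=N/M'$. Evaluating a suitable fixed trigonometric polynomial at $(t-\mu)/M'$, we obtain an $M'$-periodic function $K$ with $\Oh(1)$ frequencies and values in $[0,1]$ such that $K\ge1/2$ on $W$ and $K\le\alpha$ outside $U+M'\Z$. Put
\[
G_a(t):=K(t)\,\varphi_B(a(t-\mu)/N),\qquad a\in A_Q .
\]
For $t\in U+lM'$ we have $|a(t-\mu)/N-al/Q|_{\mathbb T}\le2/R$. Since $|\varphi_B'|\le2\pi B$, the two corresponding values of $\varphi_B$ differ by at most $\alpha$. Together with Lemma \ref{hash}, this gives
\[
(1-\alpha)K\le G_a\le K\ \text{ on } U,\qquad \avg_{a\in A_Q}G_a\le2\alpha\ \text{ outside } U .
\]
The leakage $\ell(a):=\sum_{t\notin U}G_a(t)x_t$ therefore has mean at most $2\alpha\,\x(W^c)$.

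To compare the leakages, we use the functions
\[
F_a:=G_a-\big((G_a-K)1_W\big)^{\per}.
\]
On $W$ we have $F_a=K$ exactly. Further, $|F_a-K|\le\alpha$ on $U\setminus W$ and $|F_a-G_a|\le\alpha$ outside $U$. Hence
\[
\Big|\langle F_a,\x\rangle-\sum_{t\in U}K(t)x_t-\ell(a)\Big|\le\alpha\,\x(W^c).
\]
The sum over $U$ does not depend on $a$. Thus a minimizer $a$ of $\langle F_a,\x\rangle$ satisfies $\ell(a)\le4\alpha\,\x(W^c)$. For this $a$, put $x'_t:=(G_a\x)^{\per}(t)/G_a(t)$ for $t\in W$. Since $G_a\ge1/4$ on $W$, the total error is at most $\x(W^c)+4\ell(a)\le C'\x(W^c)$. This gives (ii).

It remains to count the cost. Each $\langle G_a,\x\rangle$ needs $\Oh(1)$ samples. The correction terms $\sum_{t\in W}(G_a-K)(t)\,\x^{\per}(t)$ need only the $M'$ samples that determine $\x^{\per}$. They are all obtained by evaluating the polynomial $\sum_{j<M}(K\x^{\per})(\mu+j)\,T^j$ at $\Oh(J)$ points, which takes $\Oh(M\log M+J\log^2J)$ operations \cite[Chapter 10]{GG}. Finally, $(G_a\x)^{\per}$ is computed for the selected $a$ only, from $\Oh(M')$ samples and one FFT.

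\bigskip\noindent
\textbf{(3) The lower bound $m+\log N$.}
Consider an adaptive algorithm that achieves the factor $C$. Suppose that on the indicator vector of an interval of length $m$ it reads fewer than $m/2$ samples. Then some real $\mathbf v\ne\mathbf0$ supported in this interval has vanishing Fourier transform at all frequencies read. Adding a small multiple of $\mathbf v$ gives a second non-negative vector with the same samples. Both vectors must be recovered exactly, which is impossible. Hence $\nu_{\rm ad}(C)\ge m/2$.

Next let $\tau:=1/(C+2)$ and $\x:=\mathbf e_0+\frac\tau N(1,\dots,1)$, where $\mathbf e_t$ denotes a unit vector. Let $S$ consist of the nonzero frequencies read on $\x$ and their negatives. We may assume $d:=|S|\ge1$. The points $\Phi(t):=(\omega_N^{kt})_{k\in S}$ lie in the $d$-dimensional real space of conjugate symmetric vectors. Their convex hull $\mathcal K$ has interior points, because characters are linearly independent. The shifts of $\Z_N$ act on $\mathcal K$ by linear isometries whose only common fixed point is $0$. So the centroid of $\mathcal K$ is $0$.

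By a theorem of Milman and Pajor \cite{MP}, every $d$-dimensional convex body with centroid $0$ satisfies $\operatorname{vol}(\mathcal K\cap-\mathcal K)\ge2^{-d}\operatorname{vol}(\mathcal K)$. The $N$ sets $\Phi(t)+\frac\tau2(\mathcal K\cap-\mathcal K)$ lie in $(1+\frac\tau2)\mathcal K$. If $N>(2+4/\tau)^d$, two of them intersect. After a shift, we then have $\Phi(0)-\Phi(t)\in\tau\mathcal K$ for some $t\ne0$.

This means that, for some probability vector $\mathbf w$, the vector $\widetilde\x:=\mathbf e_t+\tau\mathbf w$ has the same Fourier values as $\x$ on $S\cup\{0\}$. The algorithm returns the same output for both vectors, and both have $\sigma_m\le\tau$. Therefore
\[
2-2\tau\le\|\x-\widetilde\x\|_1\le2C\tau,
\]
contrary to the choice of $\tau$. Hence $d=\Omega(\log N)$.

Both arguments also apply to algorithms that are given a tolerance $\tau$ and guarantee the error $C\tau$. Thus the constant $\frac12$ and the order of the logarithmic term in Theorem \ref{main} cannot be improved.

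\bigskip\noindent
\textbf{(4) The lower bound $m\log(N/m)$.}
Following an idea of \cite{CKSZ}, we hide a vector in a frequency band that contains few samples. We combine this with the standard packing and null space arguments of compressed sensing, see \cite{FR}.

\begin{lemma}\label{null}
For every $0<\alpha<1$ there is $c>0$ with the following property. If $S\subset\Z_N$ is symmetric and $|S|<c\,m\log(N/m)$, then there are $\mathbf h,\mathbf v,\mathbf v'\in\R^N$ such that $\mathbf v$ and $\mathbf v'$ are supported in disjoint intervals of length $m$, and
\[
\widehat{\mathbf h}|_S=0,\qquad \|\mathbf v\|_1=\|\mathbf v'\|_1=1,\qquad \|\mathbf h-(\mathbf v-\mathbf v')\|_1\le\alpha .
\]
\end{lemma}

\begin{proof}
Put $\beta:=\alpha/9$ and $L:=\min\{N,\lceil2N/(\beta m)\rceil\}$. Then $p_t:=\frac LN\varphi_L(t/N)$ defines a probability vector whose Fourier transform vanishes outside $(-L,L)$. Let $I_0$ be an interval of length $m$ that contains all $t$ with $|t|<m/2$. The mass of $\mathbf p$ outside $I_0$ is zero if $L=N$. Otherwise it is at most
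\[
\sum_{|t|\ge m/2}\frac N{4Lt^2}\le\frac{2N}{Lm}\le\beta .
\]
By averaging, there is $\xi\in\Z_N$ such that the band $\xi+(-L,L)$ contains only $d\le2L|S|/N\le8|S|/(\beta m)$ elements of $S$. For $0\le j<\lfloor N/m\rfloor$, let $\mathbf w_j$ be the translate of $(p_t\omega_N^{-\xi t})_t$ by $jm$.

Equip $\C^S$ with the norm $\|\mathbf y\|_*:=\min\{\|\mathbf u\|_1:\widehat{\mathbf u}|_S=\mathbf y\}$. The vectors $\widehat{\mathbf w}_j|_S$ lie in the unit ball of a subspace of real dimension $2d$. For small $c$ we have
\[
(1+2/\beta)^{2d}<\sqrt{N/m}\le\lfloor N/m\rfloor .
\]
By comparison of volumes, two of these vectors have distance at most $\beta$. So there are $j\ne j'$ and $\mathbf u\in\C^N$ with $\|\mathbf u\|_1\le\beta$ such that the Fourier transform of $\mathbf w_j-\mathbf w_{j'}-\mathbf u$ vanishes on $S$. Since $S$ is symmetric, the same holds for the real and imaginary parts of this vector.

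Restricting $\mathbf w_j$ to $I_0+jm$ and $\mathbf w_{j'}$ to $I_0+j'm$ changes each of them by at most $\beta$. The two restrictions are translates of each other, and either their real parts or their imaginary parts have norm at least $(1-\beta)/2\ge1/3$. Taking these parts and normalizing, we obtain the assertion with an error of at most $9\beta=\alpha$.
\end{proof}

Let an algorithm with fixed frequencies achieve a factor $C<2$, and let $S$ consist of these frequencies and their negatives. Choose $\alpha$ with $2-\alpha>C(1+\alpha)$. If Lemma \ref{null} applied, the positive and negative parts $\mathbf h_+,\mathbf h_-\in\R^N_+$ of $\mathbf h$ would have the same samples. Using the support interval of $\mathbf v$ for both of them, we would get
\[
2-\alpha\le\|\mathbf h_+-\mathbf h_-\|_1\le C\big(\sigma_m(\mathbf h_+)+\sigma_m(\mathbf h_-)\big)\le C(1+\alpha),
\]
a contradiction. This completes the proof of Theorem \ref{class}. \qed

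\begin{remark}
1. Non-negativity is essential in both bounds $\Oh(m+\log N)$. For real vectors of arbitrary sign, fixed frequencies require $\Omega(m\log(N/m))$ samples for every $C$. Indeed, $\mathbf v$ and $\mathbf v-\mathbf h$ have the same samples, while $\sigma_m(\mathbf v)=0$ and $\sigma_m(\mathbf v-\mathbf h)\le\alpha$. For $C<2$, the same lower bound holds for adaptive algorithms. To see this, apply Lemma \ref{null} to the frequencies read on $\mathbf0$ and compare $\mathbf0$ with $\mathbf h$.

2. The saving for fixed frequencies is also specific to a single interval. The vectors $\mathbf h_\pm$ have total mass at most $\alpha$ outside two intervals of length $m$. Hence, if $\sigma_m$ is replaced by the mass outside the best two intervals, non-negative vectors again require $\Omega(m\log(N/m))$ fixed samples for every $C$.

3. Theorem \ref{class} does not determine the order of $\nu_{\rm fix}(C)$ at the threshold $C=2$ itself.
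\end{remark}

\end{document}
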